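\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\LCD}{LCD}

\title{Products of $k\times k$ random matrices with symmetric subgaussian entries have all eigenvalues real after $(8+o(1))\,k\log k$ factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_n$ be a product of $n$ independent $k\times k$ real matrices with i.i.d.\ subgaussian entries of mean $0$, variance $1$ and third moment $0$. We show that, as $k\to\infty$,
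$$\PP(A_n\text{ has all real eigenvalues})\to1\quad\text{uniformly in } n\ge(8+\varepsilon)k\log k.$$
The constant $8$ is sharp for every such law: if $n\sim ck\log k$ with $0<c<8$, then with high probability $A_n$ has $k^{1-c/8+o(1)}$ non-real eigenvalues. No density is assumed, and random sign matrices are included.
\end{abstract}

\section*{\normalfont\hfil Introduction and results\hfil}

Since the work of Furstenberg and Kesten \cite{FK}, long products of random matrices have mostly been studied through their growth rates. Lakshminarayan \cite{Lak} noticed that the eigenvalues of a long product of real Gaussian matrices also tend to be real, and Forrester \cite{For} proved this by an exact formula. Following the simulations in \cite{HJL}, Reddy \cite{Red} formulated the general statement below. Throughout, $X_1,X_2,\dots$ are independent $k\times k$ matrices with i.i.d.\ entries of law $\mu$, and $A_n=X_1X_2\cdots X_n$.

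\begin{conjecture}[\cite{Red}]
For every $k$ and $\mu$, the probability that the spectrum of $A_n$ is real tends to $1$ as $n\to\infty$.
\end{conjecture}

Reddy proved this when $\mu$ has an atom, by waiting for a factor of rank one. For random signs the wait is about $2^{(k-1)^2}$ factors. For fixed $k$, separation of the spectrum also belongs to the qualitative theory of \cite{GR,GM}, and P\'eneau \cite{Pen} obtained exponential estimates without moment conditions. These results do not say how many factors are needed in dimension $k$. Drogin \cite{Dro} gives bounds on Lyapunov gaps that are effective in the dimension, under smoothness assumptions. For Gaussian entries and $n=\tau k$, Akemann and Byun \cite{AB} computed the limiting fraction of non-real eigenvalues. It decays like $\tau^{-3/2}e^{-\tau/8}$, which suggests that the last such eigenvalue disappears near $\tau=8\log k$.

In this article we show that this is the threshold for a large class of laws, discrete or continuous. We assume that $\xi\sim\mu$ satisfies, for some $K\ge2$,
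\begin{equation}\label{mu}
\EE\xi=\EE\xi^3=0,\qquad \EE\xi^2=1,\qquad \EE e^{\xi^2/K^2}\le2 .
\end{equation}
Write $N(A)$ for the number of non-real eigenvalues of $A$.

\begin{theorem}\label{main}
Let $\mu$ satisfy \eqref{mu} and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] We have
$$\lim_{k\to\infty}\ \inf_{n\ge(8+\varepsilon)k\log k}\PP(A_n\text{ has all real eigenvalues})=1.$$
\item[(ii)] If $n/(k\log k)\to c\in(0,8)$, then
$$\lim_{k\to\infty}\PP\big(k^{1-c/8-\varepsilon}\le N(A_n)\le k^{1-c/8+\varepsilon}\big)=1.$$
\end{enumerate}
\end{theorem}

Rescaling the entries does not change $N(A_n)$, so we obtain the following corollary.

\begin{corollary}
Let $\mu\ne\delta_0$ be symmetric and subgaussian, and let $n/(k\log k)\to c\in(0,\infty]$ as $k\to\infty$. The probability that $A_n$ has all real eigenvalues tends to $0$ if $c<8$, and to $1$ if $c>8$.
\end{corollary}

For example, products of random sign matrices have real spectrum after $(8+o(1))k\log k$ factors. At that time all the factors are still invertible with high probability, so loss of rank is not the cause. We make no claim for $c=8$, for $n=o(k\log k)$, or for laws with non-zero mean or third moment.

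The proof has two parts. First, one more factor multiplies the moment of order $s$ of the ratio of the $(j+1)$-th and $j$-th Gram--Schmidt lengths by about $\exp\frac{s^2-s}{2(k-j)}$. The fourth cumulant affects each length at order $1/k$, but it cancels in the ratio. Second, if two consecutive singular values have ratio $\rho$, the corresponding eigenvalues are non-real with probability roughly $\rho^{1/2}$. The constant comes from $(s^2-s)/2=-1/8$ at $s=1/2$.

The Gram--Schmidt description of Gaussian products goes back to Newman \cite{New}. We borrow self-consistent comparison from Knowles and Yin \cite{KY}, sampling of rows from Tao and Vu \cite{TV}, and the least common denominator method from Rudelson and Vershynin \cite{RV08,RV09}. Nets inside a subspace also appear in \cite{Yang}.

\section*{\normalfont\hfil Proof of the theorem\hfil}

Constants $C$ may depend on $K$ and on the other fixed parameters. Estimates are uniform in $\mu$ satisfying \eqref{mu} and in all deterministic matrices and vectors. A quantity is $O(k^{-\infty})$ if it is $O(k^{-D})$ for every $D$, and an event has \emph{overwhelming probability} if it fails with probability $O(k^{-\infty})$. The letter $X$ denotes a single factor.

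For an invertible matrix $B$, write the singular value decomposition as $B=V\Sigma W^T$, with singular values $\sigma_1\ge\dots\ge\sigma_k$, and put $\rho_j=\sigma_{j+1}/\sigma_j$. Given a constant $L$, we call $B$ \emph{regular} if, for all admissible $i,j,b$,
\begin{equation}\label{reg}
\sigma_{i+L}\le k^{-10}\sigma_i,\qquad \sum_{l\le j}V_{bl}^2\le \frac{2j}k+3k^{-1/20}.
\end{equation}
Given $c,\beta,\delta>0$, put $J=\lfloor k^{1-\beta}\rfloor$. We call an even index $j\in[J/2,J-2]$ \emph{close} if
$$\rho_j\ge k^{-\delta}\qquad\text{and}\qquad\rho_{j-1},\ \rho_{j+1}\le k^{-c/4}.$$
The theorem follows from three propositions.

\begin{proposition}\label{sv}
Let $n/(k\log k)\to c\in(0,\infty)$ and $B=X_2\cdots X_nP$, where $P$ is deterministic and invertible. For a suitable $L=L(c)$, the event $\Omega=\{B\text{ is regular}\}$ has probability $1-o(1)$. Moreover:
\begin{enumerate}
\item[(a)] $\EE[\rho_j^{1/2}\one_\Omega]\le k^{-c/8+o(1)}$, uniformly in $j<k$.
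\item[(b)] If $P=I$, $0<\beta<1-c/8$ and $\delta>0$, then with probability $1-o(1)$ there are at least $k^{1-\beta-c/8-o(1)}$ close indices.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{up}
Let $\varepsilon>0$. For large $k$ and every deterministic regular $B$,
$$\EE N(XB)\le k^{\varepsilon}\sum_{j<k}\sqrt{k\rho_j/j}+k^{-1/50}.$$
\end{proposition}

\begin{proposition}\label{low}
Let $0<\beta\le1/20$, and let $\delta>0$ be sufficiently small in terms of $\beta$ and $c$. If a deterministic regular $B$ has $R\ge k^{3\delta}$ close indices, then $N(XB)\ge Rk^{-3\delta}$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\sum_{j<k}\sqrt{k/j}\le2k$, Propositions \ref{sv} and \ref{up} give
$$\EE[N(A_nP)\one_\Omega]\le k^{1-c/8+o(1)}+k^{-1/50}.$$
Markov's inequality gives the upper bound in (ii). With $n_0=\lceil(8+\varepsilon)k\log k\rceil$, it also gives $\PP(N(A_{n_0}P)>0)=o(1)$ uniformly in invertible $P$. The set $\{A:N(A)>0\}$ is open, so by Fatou's lemma the same bound holds for singular $P$. Conditioning on $P=X_{n_0+1}\cdots X_n$ proves (i). The lower bound in (ii) follows from Propositions \ref{sv}(b) and \ref{low} on choosing $\beta$, and then $\delta$, small.
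\end{proof}

\section*{\normalfont\hfil Comparison with Gaussian matrices\hfil}

Let $\PP_\theta$ and $\EE_\theta$ refer to the entry law $(1-\theta)N(0,1)+\theta\mu$, which again satisfies \eqref{mu}. Let $E_{ab}$ be the matrix units and $\partial_{ab}=\partial/\partial X_{ab}$. For a smooth function $F$ put
$$F_r(X)=\sum_{a,b}\ \sup_{|t|\le2\log k}|\partial_{ab}^rF(X+tE_{ab})|.$$

\begin{lemma}\label{lind}
If $|\partial_{ab}^rF|\le k^C$ everywhere for $0\le r\le5$, then, up to errors $O(k^{-\infty})$,
$$\Big|\frac d{d\theta}\EE_\theta F\Big|\le C\,\EE_\theta F_4,\qquad
\frac d{d\theta}\EE_\theta F=\frac{\EE\xi^4-3}{24}\,\EE_\theta\sum_{a,b}\partial_{ab}^4F+O(\log k\cdot\EE_\theta F_5).$$
\end{lemma}

\begin{proof}
The derivative is $\sum_{a,b}\EE_\theta\int F(X+(x-X_{ab})E_{ab})\,(\mu-N(0,1))(dx)$. Expand about $x=0$. The terms of degree at most three cancel by \eqref{mu}. In the remainder, the region where $|x|$ or $|X_{ab}|$ exceeds $\log k$ contributes $O(k^{-\infty})$. This gives the first bound. For the second, expand one order further, and move the base point of the fourth derivative from $0$ to $X_{ab}$.
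\end{proof}

In the next lemma $W$ and $V$ are arbitrary deterministic $k\times q$ and $k\times p$ matrices with orthonormal columns. Put $Y=q^{-1/2}W^TXV$, $\alpha=m/q$, and
$$H=\begin{pmatrix}-\alpha I_q&Y\\Y^T&\alpha'I_p\end{pmatrix},\qquad G=H^{-1},\qquad M=\begin{pmatrix}-I_q&0\\0&I_p\end{pmatrix}.$$
For a fixed $\delta>0$ we consider two cases.
\begin{enumerate}
\item[(R)] $q=k$, $p=k-m\ge1$, $\alpha'=0$ and $m\ge k^\delta$.
\item[(S)] $p=q$, $\alpha'=\alpha$, and $m$ is a real number with $k^\delta\le m\le\sqrt q$.
\end{enumerate}
A \emph{test vector} is a deterministic unit vector in one of the two summands of $\RR^q\oplus\RR^p$. In case (R), put $c_u=1+p/k$ for $u\in\RR^q$ and $c_u=2$ for $u\in\RR^p$. In case (S), put $c_u=1$.

\begin{lemma}\label{local}
For test vectors $u,v$, with overwhelming probability $H$ is invertible and
$$|u^T(G-M)v|\le m^{-1/10},\qquad\big|\alpha|Gu|^2-c_u\big|\le m^{-1/10}.$$
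\end{lemma}

\begin{proof}
We first check that for Gaussian entries both quantities are at most $m^{-1/3}$ with overwhelming probability. In case (R), let $S=Y^TY$ and let $\Pi$ be the projection onto $\ker Y^T$. Then
\begin{equation}\label{GR}
G=\begin{pmatrix}-\Pi/\alpha&YS^{-1}\\S^{-1}Y^T&\alpha S^{-1}\end{pmatrix}.
\end{equation}
For unit vectors $u\in\RR^q$ and $v\in\RR^p$, the direction of $YS^{-1}v$ is uniform. The standard Wishart identities give, in law,
\begin{align*}
|\Pi u|^2&=\frac{\chi_m^2}{\chi_k^2},& |S^{-1}Y^Tu|^2&=\frac{k\chi_p^2}{\chi_k^2\,\chi_{m+1}^2},\\
v^TS^{-1}v&=\frac k{\chi_{m+1}^2},&\frac{|S^{-1}v|^2}{(v^TS^{-1}v)^2}&=1+\frac{\chi_{p-1}^2}{\chi_{m+2}^2},
\end{align*}
where the $\chi^2$ variables need not be independent. Their concentration, with polarization, proves the claim. In case (S), $\alpha|Gu|^2=|u^TGu|$, and the blocks of $G$ agree up to factors $\pm i$ with those of the resolvent of $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ at $i\alpha$. By \cite[Theorem 1.1]{AEK}, with overwhelming probability this resolvent is entrywise within $O(m^{-2/5}+\alpha)$ of $iI$. Orthogonal invariance and polarization prove the claim here too.

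Now consider general entries. Let $\omega_a=W^Te_a\in\RR^q$ and $\nu_b=V^Te_b\in\RR^p$, and let hats denote normalization, zero vectors being omitted. Let $\varphi$ range over the $O(k^2)$ functions
$$x^T(G-M)y,\qquad\alpha|Gx|^2-c_x,\qquad x,y\in\{u,v,\hat\omega_a,\hat\nu_b:a,b\le k\}.$$
Put $\lambda=m^{1/9}$ and $\Xi=\sum_\varphi\cosh(\lambda\varphi)$, with $\Xi=\infty$ if $H$ is singular. Since $\sum\omega_a\omega_a^T=I_q$ and $\sum\nu_b\nu_b^T=I_p$, we have $\Xi\to\infty$ as $H$ approaches a singular matrix. If $\Xi\le2k^5$, then every $|\varphi|$ is at most $m^{-1/10}$.

Suppose that $\Xi(X)\le2k^5$. Adding $tE_{ab}$ to $X$ adds $t\Delta$ to $H$, where $\Delta=q^{-1/2}(\omega_a\nu_b^T+\nu_b\omega_a^T)$, and
\begin{equation}\label{der}
\partial_{ab}^rG=(-1)^rr!\,(G\Delta)^rG.
\end{equation}
For the listed vectors, $x^TGy=O(1)$ and $|Gx|=O(\alpha^{-1/2})$. Thus the Neumann series in $t$ converges geometrically for $|t|\le2\log k$. For such $t$ and $1\le r\le5$ we get
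\begin{equation}\label{dphi}
|\partial_{ab}^r\varphi(X+tE_{ab})|\le C\Big(\frac{|\omega_a||\nu_b|}{\sqrt q}\Big)^r g_{ab},\qquad g_{ab}=|x^TG\hat\omega_a|+|x^TG\hat\nu_b|\le C,
\end{equation}
with $G$ evaluated at $X$. In particular each $\cosh(\lambda\varphi)$ changes by a factor at most $2$ along these segments. By Cauchy--Schwarz,
\begin{equation}\label{ward}
q^{-2}\sum_{a,b}|\omega_a|^4|\nu_b|^4g_{ab}\le2q^{-1/2}|Gx|\le Cm^{-1/2}.
\end{equation}

Fix a smooth $\zeta:\RR\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $k^3\le T\le k^4$, the function $F=\zeta(\Xi/T)$ satisfies the hypothesis of Lemma \ref{lind}, and $F_4$ vanishes unless $T/2\le\Xi\le4T$. Every term of $\partial_{ab}^4F$ contains a derivative of $\Xi/T$. Apply \eqref{ward} to one such factor, summing over $\varphi$ with the weights $\cosh(\lambda\varphi)/T$, and use $g_{ab}\le C$ in the others. This gives $F_4\le C\lambda^4m^{-1/2}\one_{\Xi\ge T/2}$. As $\EE_0F=O(k^{-\infty})$, we obtain
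$$\sup_\theta\PP_\theta(\Xi\ge2T)\le Cm^{-1/18}\sup_\theta\PP_\theta(\Xi\ge T/2)+O(k^{-\infty}).$$
This can be iterated any fixed number of times. Hence $\Xi<k^4$ with overwhelming probability.
\end{proof}

\section*{\normalfont\hfil Singular values of the product\hfil}

Put $\delta_0=10^{-4}$. We call an orthogonal matrix $Q$ \emph{flat} if $|\sum_{i\le p}Q_{bi}^2-p/k|\le k^{-1/20}$ for all $b,p$. A \emph{step} from an orthogonal matrix $Q$ is the QR decomposition $XQ=Q'R$, with diagonal entries $r_i\ge0$. It is \emph{good} if $X$ is invertible, $Q'$ is flat, and $(k-i)/r_i^2\in[1/2,2]$ whenever $k-i\ge k^{\delta_0}$.

For every $Q$, the step is good with overwhelming probability. Indeed, \cite{RV08} gives
\begin{equation}\label{smin}
\PP(s_{\min}(X)\le tk^{-1/2})\le Ct+e^{-k/C},
\end{equation}
and for Gaussian entries the last term can be omitted \cite{Ede}. Apply case (R) with $W=I$ and with $V$ the first $i$ columns of $Q$. By \eqref{GR}, the last diagonal entry of $G$ is $(k-i)/r_i^2$. Also $\Pi_{bb}=1-\sum_{l\le i}(Q'_{bl})^2$. Lemma \ref{local} now gives flatness with error $k^{-1/10}$ when $k-i\ge k^{\delta_0}$, and monotonicity in $i$ covers the remaining indices.

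For Gaussian entries the $r_i$ are independent $\chi_{k-i+1}$ variables, and for bounded $s$,
\begin{equation}\label{chi}
\EE\chi_m^s=m^{s/2}\exp\Big(\frac{s^2-2s}{4m}+O(m^{-2})\Big).
\end{equation}

\begin{lemma}\label{step}
Let $Q$ be flat. Let $f=(r_l/r_j)^s(r_{l'}/r_{j'})^{s'}$, where $s,s'\in[0,1]$, both $l-j$ and $l'-j'$ lie in $[1,L]$, and $m=k-\max(l,l')\ge k^{\delta_0}$. Then
$$\EE[f\one_{\rm good}]=\EE_0f+O(m^{-21/20}).$$
\end{lemma}

\begin{proof}
Write $f=\prod r_i^{s_i}$, so that $|\sum is_i|\le2L$. Put $h_i=(k-i)/r_i^2$. Then $f$ is a bounded constant times $\prod h_i^{-s_i/2}$. For each of these at most four indices take the resolvent described above, so that $h_i=v^TGv$ for the last basis vector $v$. Let $\Xi_i$ be the corresponding function in the proof of Lemma \ref{local}.

Lemma \ref{lind} applies to $F=f\prod(1-\zeta(\Xi_i/k^5))$. Up to $O(k^{-\infty})$ we have $\EE_1F=\EE[f\one_{\rm good}]$ and $\EE_0F=\EE_0f$. We may work on the event that all $\Xi_i<k^4$, where the cutoffs equal $1$ on all relevant segments.

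Let the subscripts $a$ and $b$ of $G$ stand for $e_a$ and $\nu_b$. Put $y=i/k$, so that $\alpha=1-y$. Flatness gives $|\nu_b|^2=y+O(k^{-1/20})$ and $\langle v,\nu_b\rangle^2=Q_{bi}^2\le3k^{-1/20}$. Hence, by Lemma \ref{local} and \eqref{GR}, each of
$$G_{aa}+1,\quad G_{bb}-y,\quad G_{ab},\quad G_{va}^2,\quad G_{vb}^2,\quad\alpha\sum_aG_{va}^2-1,\quad\alpha\sum_bG_{vb}^2-1$$
is $O(m^{-1/20})$. By \eqref{der} and the Neumann series,
$$|\partial_{ab}^rh_i(X+tE_{ab})|\le Ck^{-r/2}(G_{va}^2+G_{vb}^2),\qquad \sum_{a,b}(G_{va}^2+G_{vb}^2)\le\frac{Ck^2}m.$$
It follows that $F_5=O(k^{-1/2}m^{-1})$. It also follows that the terms of $\sum\partial_{ab}^4F$ containing two or more derivatives of the $h_i$ as factors total $O(m^{-21/20})$.

It remains to treat the terms containing $\partial_{ab}^4h_i$. In \eqref{der} with $r=4$, exactly two terms have no factor $G_{ab}$. Therefore, up to $O(m^{-21/20})$,
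$$\sum_{a,b}\partial_{ab}^4h_i=\frac{24}{k^2}\sum_{a,b}\big(G_{va}^2G_{aa}G_{bb}^2+G_{vb}^2G_{aa}^2G_{bb}\big)=\frac{24(y-y^2)}{k\alpha}=\frac{24i}{k^2}.$$
Since $h_i=1+O(m^{-1/10})$ and $|\sum is_i|\le2L$, these terms contribute $O(m^{-21/20})$ as well. The second formula of Lemma \ref{lind} finishes the proof.
\end{proof}

The last few indices need a different argument, but a weaker estimate is enough for them.

\begin{lemma}\label{edge}
Let $Q$ be orthogonal and $1\le k-j\le2k^{\delta_0}$. Truncate $\log(r_j/r_{j+1})$ to $[-\log^3k,\log^3k]$, and set it to $0$ if $X$ is singular. Its expectation is at least $k^{-\delta_0}/C$.
\end{lemma}

\begin{proof}
Put $h=\lceil3k^{\delta_0}\rceil$ and $s=\lfloor k^{1/100}\rfloor$, so that $h^2\le s^{1/30}$ for large $k$. For positive definite matrices, let $\approx$ mean that their quadratic forms agree within a factor $1+O(s^{-1/30})$, outside an event of probability $O(s^{-1/30})$. Let $Q_*,Q'_*$ be the last $h$ columns of $Q,Q'$, and let $R_*$ be the last $h\times h$ block of $R$. Then $Z=X^{-T}Q_*=Q'_*R_*^{-T}$, so $Z^TZ=(R_*^TR_*)^{-1}$. A bar will denote the first $s$ rows of a matrix.

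The rows of $Q'_*$ are exchangeable, and by Lemma \ref{local} their squared lengths are at most $2h/k$ with overwhelming probability. On that event, the variance bound for sampling without replacement shows that $(k/s)(\bar Q'_*)^T\bar Q'_*-I$ has mean squared Frobenius norm at most $4h^2/s$. Hence $Z^TZ\approx(k/s)\bar Z^T\bar Z$.

Let the columns of $U$ be an orthonormal basis of the kernel of the last $k-s$ rows of $X$, chosen as a function of those rows. Then $\bar Z^T=Q_*^TU(\bar XU)^{-1}$. Apply case (R) to $X^T$ with $m=s$. With overwhelming probability the rows of $U$ have squared lengths at most $2s/k$, and
$$\sqrt{k/s}\,Q_*^TU=TO,\qquad OO^T=I_h,\qquad\|T-I\|\le hs^{-1/10}.$$

We use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pol}. It couples a sum of independent centred vectors $z_b\in\RR^s$ to a Gaussian vector of the same covariance, within distance $3t$, outside probability $Cw(1+|\log w|)$. Here $w=st^{-3}\sum\EE|z_b|^3$. Given $U$, apply it to each row of $\bar XU$ with $t=k^{-1/10}$, so that $w\le Cs^{5/2}k^{-1/5}$. We obtain an $s\times s$ Gaussian matrix $\mathcal G$, independent of $U$, with $\|\bar XU-\mathcal G\|\le3\sqrt s\,k^{-1/10}$ outside probability $k^{-1/10}$. Also $\|\mathcal G^{-1}\|\le s$ outside probability $O(s^{-1/2})$. Thus
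$$Z^TZ\approx T\Lambda T^T,\qquad\Lambda=O(\mathcal G^T\mathcal G)^{-1}O^T.$$
The matrix $\Lambda^{-1}$ is $h\times h$ Wishart with $h$ degrees of freedom. So $\Lambda^{1/2}$ has condition number $O(hs^{1/30})$ outside probability $O(s^{-1/30})$, and $T\Lambda T^T\approx\Lambda$.

We have shown that $R_*^TR_*\approx\Lambda^{-1}$. Schur complements are monotone, so the same comparison holds for the Cholesky diagonals. The expectation in the lemma is therefore
$$\EE\log\chi_{k-j+1}-\EE\log\chi_{k-j}+O(s^{-1/30}\log^3k)\ge k^{-\delta_0}/C.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{sv}]
Let $Z$ be an independent $k\times k$ Gaussian matrix with columns $z_i$. Let $D_i$ and $D_i^0$ be the diagonal entries in the QR decompositions of $BZ$ and $PZ$. Then $D_i/D_i^0$ is the product of the $r_i$ over $n-1$ successive steps. The event $\mathcal E$ that all these steps are good has overwhelming probability.

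\emph{Moments of the $D_i$.} Let $i<l\le i+L$, and let $T$ be $P$ followed by the projection orthogonal to $Pz_1,\dots,Pz_{i-1}$. Then $D_l^0/D_i^0\le|Tz_l|/|Tz_i|$, and Jensen's inequality gives $\EE(D_l^0/D_i^0)^{1/2}\le\EE\chi_1^{-1/2}<\infty$.

Suppose $k-l\ge k^{\delta_0}$. On $\mathcal E$ the first step contributes a bounded factor, and all later steps start from flat matrices. By Lemma \ref{step} and \eqref{chi}, each later step multiplies the moment of order $1/2$ by
$$\exp\Big(-(1+o(1))\frac{2(l-i)-1}{8(k-l)}\Big).$$
Suppose instead $k-l<k^{\delta_0}$. Lemma \ref{edge} and Azuma's inequality give $D_l/D_i\le e^{-\sqrt k}$ with overwhelming probability. The truncation is harmless, because $e^{-\log^2k}\le s_{\min}(X)\le\|X\|\le k$ with overwhelming probability. In both cases,
\begin{equation}\label{mom}
\EE\big[\min(1,D_l/D_i)^{1/2}\one_{\mathcal E}\big]\le k^{-(2(l-i)-1)c/8+o(1)}.
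\end{equation}

\emph{Comparison with singular values.} Condition on an invertible $B$. The $D_i$ are the Gram--Schmidt lengths of $\Sigma\mathcal G$, where $\mathcal G=W^TZ$ is Gaussian. Keeping only the first $i$ rows shows that $D_i\ge|g|/(\sum_{l\le i}y_l^2\sigma_l^{-2})^{1/2}$. Here $y$ is the unit normal in $\RR^i$ to the first $i-1$ columns of $\mathcal G$, which is uniform, and $g$ is an independent standard Gaussian variable. Next let $y'\in\RR^i\subset\RR^k$ be a unit vector annihilated by the first $i-1$ rows of $\mathcal G$. Then $D_i\le|\Sigma\mathcal Gy'|/|y'_i|$. The vector $y'$ is uniform, and the numerator is independent of it with mean square $\sum_{l\ge i}\sigma_l^2$. Consequently, outside conditional probability $C/t$,
\begin{equation}\label{sketch}
t^{-1}\Big(\sum_{l\le i}\sigma_l^{-2}\Big)^{-1/2}\le\frac{D_i}{\sqrt i}\le t\Big(\sum_{l\ge i}\sigma_l^2\Big)^{1/2}.
\end{equation}

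\emph{Regularity.} With $t=k^2$, \eqref{sketch} shows that all $D_i/\sigma_i$ lie in $[k^{-3},k^3]$ with probability $1-o(1)$. Choose $L$ with $(2L-1)c/8\ge10$. By \eqref{mom}, all $D_{i+L}/D_i$ are at most $k^{-16}$ with probability $1-o(1)$. This gives the first half of \eqref{reg}.

With probability $1-o(1)$, the leading $p\times p$ blocks of $\mathcal G$ satisfy $\|\mathcal G\|\|\mathcal G_p^{-1}\|\le k^4$ for every $p$. Apply the first $p$ columns of $BZ$ to $\sigma_i^{-1}\mathcal G_p^{-1}e_i$, as in randomized range finding \cite{HMT}. For $i\le p-L$, this shows that $Ve_i$ is within $k^{-6}$ of their span. The orthogonal factor of $BZ$ is flat on $\mathcal E$, so the second half of \eqref{reg} follows with $p=j+L$. It is trivial for $j>k-L$.

\emph{Part (a).} Put $x_j=D_{j+1}/D_j$. On $\Omega$, the sums in \eqref{sketch} are comparable to their terms with $l=i$. Hence $\PP(x_j/\rho_j\notin[1/t,t]\mid B)\le Ct^{-1/2}$ on $\Omega$. Since all $\rho_j\le1$, this gives
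\begin{align}
\EE[\rho_j^s\rho_l^t\one_\Omega]&\le C\,\EE[\min(1,x_j)^s\min(1,x_l)^t\one_{\mathcal E}]+O(k^{-\infty})&&(0\le s,t\le1),\label{c1}\\
\one_\Omega\,\EE[x_j^s\mid B]&\le C_s\,\rho_j^s\one_\Omega&&(0\le s<1/2).\label{c2}
\end{align}
Part (a) follows from \eqref{mom} and \eqref{c1}.

\emph{Part (b).} Put $\tau=n/k$ and $\psi(s)=(s^2-s)/2$. As $P=I$, the matrix $Z$ is just one more Gaussian step. Iterating Lemma \ref{step} and using $n(k^{-21/20}+J/k^2)\to0$, we get for distinct $j,l\le J$ and $s,t\in[0,1]$,
\begin{equation}\label{joint}
\EE[x_j^sx_l^t\one_{\mathcal E}]=(1+o(1))\exp\Big(\tau\big(\psi(s)+\psi(t)-\tfrac{st}2\one_{|j-l|=1}\big)\Big).
\end{equation}
Let $\mathcal J$ be the set of even integers in $[J/2,J-2]$. Put $u=\min(\delta/(2c),1/4)$, $s=1/2-u$, and
$$w_j=e^{-\tau\psi(s)}x_j^s\,\one_{\mathcal E}\one_{x_j\le1}\le e^{\tau/8}.$$
Because $x^s\one_{x>1}\le x^{1/2}$ and $\psi(1/2)<\psi(s)$, \eqref{joint} gives $\EE w_j=1+o(1)$. It also gives $\EE w_jw_l\le1+o(1)$ for distinct $j,l\in\mathcal J$. As $e^{\tau/8}=o(J)$, Chebyshev's inequality shows that $|\mathcal J|^{-1}\sum_{\mathcal J}w_j\to1$ in probability.

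By \eqref{c2}, \eqref{c1} and \eqref{joint},
\begin{align*}
\EE[w_j\one_\Omega\one_{\rho_j<k^{-\delta}}]&\le Ck^{-\delta u}e^{\tau(\psi(s-u)-\psi(s))}=k^{-\delta u+3cu^2/2+o(1)},\\
\EE[w_j\one_\Omega\one_{\rho_{j\pm1}>k^{-c/4}}]&\le Ck^{c/16}e^{\tau\psi(1/4)}=k^{-c/32+o(1)}.
\end{align*}
Both bounds tend to zero. So with probability $1-o(1)$ the close indices have total weight at least $|\mathcal J|/2$, and there are at least $e^{-\tau/8}|\mathcal J|/2$ of them.
\end{proof}

\section*{\normalfont\hfil From singular values to eigenvalues\hfil}

Fix a regular $B=V\Sigma W^T$. Then $XB$ is similar to $W^TXV\Sigma$. Fix $0<\delta\le10^{-4}$ and put $m=k^\delta$. For $j<k$, write
$$\frac{W^TXV}{\sqrt j}=\begin{pmatrix}Y&Y_{12}\\Y_{21}&Y_{22}\end{pmatrix},\qquad
\Gamma_j=\begin{pmatrix}Y^{-1}&Y^{-1}Y_{12}\\-Y_{21}Y^{-1}&Y_{22}-Y_{21}Y^{-1}Y_{12}\end{pmatrix},$$
where $Y=Y^{(j)}$ is $j\times j$. Put $\kappa_j=\|Y^{-1}\|/j$, which is infinite if $Y$ is singular. Let $E(z)$ be diagonal, with $E_i=z/\sigma_i$ for $i\le j$ and $E_i=\sigma_i/z$ for $i>j$. Take a factor $\sigma_i$ out of each of the first $j$ columns and a factor $-z$ out of the others. For invertible $Y$ this gives
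\begin{equation}\label{det}
\det\big(j^{-1/2}W^TXV\Sigma-z\big)=\sigma_1\cdots\sigma_j\,(-z)^{k-j}\det Y\,\det\big(I-\Gamma_jE(z)\big).
\end{equation}

We bound $\Gamma_j$ in terms of $\kappa_j$, and then bound $\kappa_j$. Put $\alpha=m/j$ and $G_\eta=\left(\begin{smallmatrix}-\eta I&Y\\Y^T&\eta I\end{smallmatrix}\right)^{-1}$. For $0\le\eta\le\alpha$ we have
$$G_\eta=G_\alpha+(\alpha-\eta)G_\eta MG_\alpha.$$
Hence any vectors with $x^TG_\alpha x'=O(1)$ and $|G_\alpha x|+|G_\alpha x'|=O(\alpha^{-1/2})$ satisfy
\begin{equation}\label{eta}
\sqrt\alpha\,|G_\eta x|+|x^TG_\eta x'|\le C(1+\alpha\|G_\eta\|).
\end{equation}
If $j\ge m^3$, case (S) of Lemma \ref{local} shows that this holds for test vectors with overwhelming probability.

\begin{lemma}\label{gamma}
With overwhelming probability, either $Y$ is singular or all entries of $\Gamma_j$ are at most $m^4(1+\kappa_j)$ in absolute value.
\end{lemma}

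\begin{proof}
With overwhelming probability all entries of $W^TXV$ are at most $\log k$ in absolute value. The entries of $\Gamma_j$ are then at most $(1+j\kappa_j)\log^2k$, which suffices for $j<m^3$.

Let $j\ge m^3$. Border $Y$ by any one further row and any one further column of $j^{-1/2}W^TXV$. This borders $G_\alpha^{-1}$ to a matrix $\left(\begin{smallmatrix}G_\alpha^{-1}&U\\U^T&D\end{smallmatrix}\right)$, where $D$ is $2\times2$ and bounded. Up to a factor $1+O(1/j)$, its inverse $G'$ is again covered by case (S). So its last $2\times2$ block $G'_{22}$ equals $\diag(-1,1)+o(1)$, and the columns of $G'_{12}$ have bounded entries and length $O(\alpha^{-1/2})$. The identities
$$D-U^TG_\alpha U=(G'_{22})^{-1},\qquad G_\alpha U=-G'_{12}(G'_{22})^{-1}$$
show that \eqref{eta} applies to the coordinate vectors together with the columns of $U$. Up to sign, each entry of $\Gamma_j$ is an entry of $G_0$, $G_0U$ or $D-U^TG_0U$ for some bordering. Finally, $\alpha\|G_0\|=m\kappa_j$.
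\end{proof}

\begin{lemma}\label{kappa}
Let $\epsilon_j=k^{-10}$ for $j\ge m^3$ and $\epsilon_j=k^{-1/40}$ otherwise. For $t\ge1$,
$$\PP(\kappa_j>t)\le Cm^3\big(t^{-1}\sqrt{k/j}+\epsilon_j\big).$$
\end{lemma}

\begin{proof}
In this proof $W,V$ denote their first $j$ columns, $\omega_a=W^Te_a$, and $\mathcal V$ is the range of $V$. For each $a$ with $\omega_a\ne0$, the projection of $W^TX$ orthogonal to $\omega_a$ does not involve the $a$-th row $X_{a\cdot}$. We can therefore choose a unit vector $v_a\in\mathcal V$, depending only on the other rows, such that
$$W^TXv_a=d_a\omega_a,\qquad d_a=\langle X_{a\cdot},v_a\rangle+(\text{a function of the other rows}).$$
We claim that for all $u>0$,
\begin{equation}\label{ball}
\PP(|d_a|\le u)\le C(u+\epsilon_j).
\end{equation}

Assume this for now. If $\kappa_j>t$, there is a unit vector $y$ with $YY^Ty=s^2y$ and $0\le s<1/(jt)\le\alpha$. Put $\pi_a=|\omega_a|^2/j$, so that $\sum\pi_a=1$. Outside an event of probability $O(k^{-\infty})$, we have $\langle\omega_a,y\rangle^2\le m^3\pi_a$ for all $a$. This is trivial for $j<m^3$. Otherwise it follows from $\langle\hat\omega_a,y\rangle^2/(s^2+\alpha^2)\le|G_\alpha\hat\omega_a|^2\le2/\alpha$.

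Since $\sum\langle\omega_a,y\rangle^2=1$, the indices with $\langle\omega_a,y\rangle^2\ge\pi_a/2$ have $\pi$-mass at least $1/(2m^3)$. For these indices, $|d_a\langle\omega_a,y\rangle|\le s\sqrt j$ gives $|d_a|\le2/(t|\omega_a|)$. By Markov's inequality and \eqref{ball},
$$\PP(\kappa_j>t)\le Cm^3\sum_a\pi_a\Big(\frac1{t|\omega_a|}+\epsilon_j\Big).$$
As $\sum|\omega_a|\le\sqrt{kj}$, the lemma follows.

It remains to prove \eqref{ball}. For $j<m^3$, \eqref{reg} gives $\|v_a\|_\infty\le Ck^{-1/40}$, and the Berry--Esseen theorem suffices. Let $j\ge m^3$. Let $W_0$ be a $k\times(j-1)$ matrix whose columns are an orthonormal basis of $W(\omega_a^\perp)$, so that $W_0^TXv_a=0$. By the usual net argument, $\|W_0^TXV\|\le C_0\sqrt j$ outside probability $e^{-j}$, and we discard this event.

Put $\ell=\log k$ and $\gamma=1/(10C_0)$. For a unit vector $v$ define
$$\LCD(v)=\inf\{\theta>0:\dist(\theta v,\ZZ^k)<\min(\gamma\theta,\ell)\}.$$
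By \cite[Theorem 3.3]{RV09},
\begin{equation}\label{lcd}
\sup_x\PP(|\langle X_{a\cdot},v\rangle-x|\le u)\le C\big(u+1/\LCD(v)+e^{-\ell^2/C}\big).
\end{equation}
So it is enough to show that, with overwhelming probability, $W_0^TX$ annihilates no unit vector $v\in\mathcal V$ with $\LCD(v)\le k^{10}$. Let $C_1$ be a large constant.

A vector with $\LCD(v)<C_1\ell$ is within $2\gamma$ of the direction of a non-zero integer vector of length at most $2C_1\ell$. These $v$ therefore have a $4\gamma$-net of size $\exp(O(\ell^3))$. By the Hanson--Wright inequality, a fixed unit vector $v'$ satisfies $|W_0^TXv'|\ge\sqrt j/2$ outside probability $e^{-j/C}$. As $4\gamma C_0<1/2$, a union bound excludes all these $v$.

Now let $C_1\ell\le D\le k^{10}$. A vector with $D\le\LCD(v)<2D$ has a multiple $x$ with $D\le|x|<2D$ and $\dist(x,\ZZ^k)<\ell$. Let $\mathcal N$ be a maximal $\ell$-separated set of such points. To count it we use the geometric Brascamp--Lieb inequality \cite{Ball}: since the vectors $\nu_b=V^Te_b$ satisfy $\sum\nu_b\nu_b^T=I_j$,
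$$\int_{\RR^j}\prod_bf_b(\langle\hat\nu_b,y\rangle)^{|\nu_b|^2}\,dy\le\prod_b\Big(\int_\RR f_b\Big)^{|\nu_b|^2}\qquad(f_b\ge0).$$
Take $f_b(t)=\exp(-j\ell^{-2}\dist(t,|\nu_b|^{-1}\ZZ)^2-jt^2/D^2)$. The lattice spacing is at least $1$, so $\int f_b\le C(1+D/\sqrt j)\ell/\sqrt j$. Hence
$$\int_{\mathcal V}\exp\Big(-\frac{j\dist(x,\ZZ^k)^2}{\ell^2}-\frac{j|x|^2}{D^2}\Big)dx\le\Big(C\Big(1+\frac D{\sqrt j}\Big)\frac\ell{\sqrt j}\Big)^j.$$
The balls of radius $\ell/2$ in $\mathcal V$ about the points of $\mathcal N$ are disjoint. Each has volume at least $(\ell/\sqrt j)^j$, and the integrand is at least $e^{-13j}$ on them. Thus $|\mathcal N|\le(C(1+D/\sqrt j))^j$.

If one of these $v$ is annihilated, some $x\in\mathcal N$ has $|W_0^TXx|\le C_0\ell\sqrt j$. We use \cite[Corollary 1.4]{RV15}: if the coordinates of a vector are independent and each gives mass at most $p$ to every interval of radius $r$, then any orthogonal projection of rank $d$ gives mass at most $(Cp)^d$ to every ball of radius $r\sqrt d$. By \eqref{lcd}, this applies to $Xx$ with $r=2C_0\ell$ and $p=C\ell/D$. The total probability is at most
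$$|\mathcal N|(C\ell/D)^{j-1}\le D\big(C\ell/D+C\ell/\sqrt j\big)^j\le k^{10}2^{-j},$$
provided $C_1$ is large. Summing over dyadic $D$ proves \eqref{ball}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{up}]
Order the eigenvalues $\lambda_i$ of $XB$ by decreasing modulus. Conjugate eigenvalues have equal moduli, so $N(XB)\le2\,\#\{j:|\lambda_j|=|\lambda_{j+1}|\}$.

On the circle $|z|=\sqrt{\sigma_j\sigma_{j+1}}$, regularity gives $\sum|E_i(z)|\le C\rho_j^{1/2}$. Suppose that the bound of Lemma \ref{gamma} holds and that $Cm^4(1+\kappa_j)\rho_j^{1/2}<1$. Then every absolute row sum of $\Gamma_jE(z)$ is less than $1$. So $\det(I-t\Gamma_jE(z))\ne0$ on the circle for $0\le t\le1$, and the last factor in \eqref{det} has winding number zero. Exactly $k-j$ zeros of \eqref{det} lie inside the circle, and hence $|\lambda_j|>|\lambda_{j+1}|$. By Lemma \ref{kappa},
$$\PP(|\lambda_j|=|\lambda_{j+1}|)\le Cm^7\sqrt{k\rho_j/j}+Cm^3\epsilon_j.$$
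Take $\delta<\varepsilon/7$ and sum over $j$. The last terms add up to $O(m^6k^{-1/40})=o(k^{-1/50})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{low}]
For a close index $j$ we use the notation of this section with $j+1$ in place of $j$, so that $Y=Y^{(j+1)}$. Let $T_j$ be the last $2\times2$ block of $Y^{-1}$, and put $\Theta_j=T_j\diag(\rho_j,1)$. For $r\in\{1,3\}$ let $\mathcal S_j(r)$ be the event
$$\|Y^{-1}\|_F\le rmj,\qquad\det\Theta_j\ge\frac1{rm^2},\qquad(\tr\Theta_j)^2\le r\det\Theta_j.$$
In this proof the exponent in $m^C$ is an absolute constant.

\emph{The event $\mathcal S_j(3)$ produces a non-real eigenvalue.} By Lemma \ref{gamma} we may assume that the entries of $\Gamma_{j+1}$ are at most $4m^5$. The polynomial $\det(I-w\Theta_j)$ has a root $w_0$ with $m^{-C}\le|w_0|\le m^C$ and $|\operatorname{Im}w_0|\ge|w_0|/2$. Its modulus is at least $3/16$ on the circle $|w-w_0|=|w_0|/4$.

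For $z=\sigma_{j+1}w$ with $w$ on that circle, we have $(E_j,E_{j+1})=(w\rho_j,w)$. Since $j$ is close, the other $|E_i|$ sum to at most $m^Ck^{-c/4}$. Expanding in principal minors and using Hadamard's inequality,
$$\big|\det(I-\Gamma_{j+1}E(z))-\det(I-w\Theta_j)\big|\le m^C\sum_{r\ge1}\frac{(r+2)^{(r+2)/2}}{r!}(m^Ck^{-c/4})^r,$$
which tends to zero if $\delta$ is small. By Rouch\'e's theorem and \eqref{det}, $XB$ has a non-real eigenvalue whose modulus is within a factor $m^C$ of $\sqrt J\sigma_{j+1}$. These values differ by a factor at least $k^{c/4}$ for different close indices, so the eigenvalues are distinct.

It now suffices to show that, for any set $\mathcal K$ of $\lceil m^2\rceil$ close indices,
\begin{equation}\label{some}
\PP\big(\mathcal S_j(3)\text{ holds for some }j\in\mathcal K\big)=1-o(1).
\end{equation}
Indeed, form as many disjoint sets of this size as possible. By Markov's inequality, with probability $1-o(1)$ at least half of them produce an eigenvalue.

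\emph{Gaussian entries.} Here $W^TXV$ is Gaussian. For a $j\times j$ Gaussian matrix $\mathcal G$, the variables $\|\mathcal G^{-1}\|_F/\sqrt j$ are tight. To see this, note that for an independent Gaussian vector $g$, the length $|\mathcal G^{-1}g|$ has the law of $\chi_j/\chi_1$, and exceeds $\|\mathcal G^{-1}\|_F/C$ with conditional probability at least $1/2$. By symmetry the entries of $T_j$ are then tight. So are those of the Schur complement $T_j^{-1}$, by their second moments given the leading $(j-1)\times(j-1)$ block. Thus, with probability $1-o(1)$, at least half of the $j\in\mathcal K$ satisfy
$$\|Y^{-1}\|_F\le j\log k,\qquad\|T_j\|\le\log k,\qquad\|T_j^{-1}\|\le\log k.$$

Multiply the disjoint pairs of rows $(j,j+1)$, $j\in\mathcal K$, by independent Haar matrices $O_j\in O(2)$. This preserves the law and these conditions, and replaces $T_j$ by $T_jO_j^T$. Let $s_1\ge s_2$ be the singular values of $\diag(\rho_j,1)T_j$. With probability $1/2$ the new $\Theta_j$ has determinant $s_1s_2$, and then its trace is $(s_1+s_2)\cos\phi$ with $\phi$ uniform. Under the above conditions, $s_1s_2\ge m^{-2}$ and $s_1/s_2\le m\log^2k$. So for these $j$ the events $\mathcal S_j(1)$ are conditionally independent, each with probability at least $\sqrt{s_2/s_1}/C\ge1/m$. One of them occurs with probability $1-o(1)$.

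\emph{General entries.} Put $\eta=m^{-20}/j$. Define $\Theta_j^\eta$ like $\Theta_j$, with $Y^{-1}$ replaced by the lower left block of $G_\eta$. Put
$$h_j=(mj)^{-2}\tr(Y^TY+\eta^2)^{-1}=\frac{m^{18}}{2j}\tr(MG_\eta),$$
$$f_j=\big(1-\zeta(h_j)\big)\ \zeta\big(\tfrac52m^2\det\Theta_j^\eta\big)\ \zeta\big(\tfrac52m^2(2\det\Theta_j^\eta-(\tr\Theta_j^\eta)^2)\big).$$
Work on the event of overwhelming probability where \eqref{eta} holds for all coordinate vectors and all $\hat\omega_a,\hat\nu_b$. If $h_j\le2$, then $\|Y^{-1}\|_F\le3mj$. In that case \eqref{eta} and $G_0-G_\eta=\eta G_\eta MG_0$ give $\|\Theta_j\|\le Cm^2$ and $\|\Theta_j^\eta-\Theta_j\|\le Cm^{-17}$. Therefore
$$\one_{\mathcal S_j(1)}\le f_j\le\one_{\mathcal S_j(3)}.$$

Let $F=\prod_{j\in\mathcal K}(1-f_j)$. The Gaussian case gives $\EE_0F=o(1)$. Since $\|G_\eta\|\le1/\eta$, Lemma \ref{lind} applies to $F$, and the right side of \eqref{eta} is $O(m^{21})$. Put $w_a=\sum_{i\le J}W_{ai}^2$ and $v_b=\sum_{i\le J}V_{bi}^2$. Both sequences are bounded by $1$ and sum to $J$. For small $\delta$, \eqref{der} and the Neumann series give, with overwhelming probability under every $\PP_\theta$,
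$$F_4\le m^CJ^{-2}\sum_{a,b}w_a^2v_b^2\le m^C\max_bv_b\le5m^Ck^{-\beta}.$$
The last step uses \eqref{reg} and $\beta\le1/20$. For small $\delta$ this tends to zero. Hence $\EE_1F=o(1)$, which proves \eqref{some}.
\end{proof}

\end{document}
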